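# A Polynomial Lower Bound on the Rounds of Stage-parallel Quadratic Programming for Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel solvers for model predictive control (MPC) distribute the stages of the horizon among processors. We ask whether their running time can be polynomial in the stage dimension and in the number of bits of precision, and only polylogarithmic in the horizon $N$. We show that it cannot.

For every $\delta>0$ we construct linear MPC problems of polylogarithmic stage dimension for which computing the first input, with constraint tolerance $N^{-1-\delta}$, takes more than $N^{1/3-\delta}$ rounds of global communication. The constraints are time-varying polytopes of superpolynomial description length, each known to one processor. The bound is unconditional. It allows unlimited computation, an offline phase, and polynomially many communicated bits.

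For explicitly given data we prove a conditional counterpart. If banded non-negative least squares problems have polynomial-size parallel solvers whose time is polynomial in bandwidth and precision and subpolynomial in the number of variables, then every computation with polynomial time and polylogarithmic memory has polynomial-size circuits of subpolynomial depth. Both results come from a recursive construction that embeds a long computation in a narrow convex program with logarithmic precision.

**Index Terms**

model predictive control, quadratic programming, parallel algorithms, lower bounds.

## I. Introduction

Linear model predictive control (MPC) solves a convex quadratic program (QP) at every sampling instant. The program is a chain of $N$ small stages, each coupled only to its neighbors, which invites a parallel implementation. Di Cairano, Brand and Bortoff [1] developed the Parallel Quadratic Programming (PQP) algorithm for MPC. In their Remark 2 they estimate its parallel time as $O(b_z\cdot p)$, where $b_z$ is the bandwidth of the Hessian and $p$ is the number of bits of precision. The number of variables does not appear. The estimate treats the convergence coefficient as a constant, and an iteration bound is left open. This raises a question about the problem itself: does *any* algorithm achieve such a time, even with arbitrary powers of $b_z$, $p$ and $\log N$?

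There are reasons to expect a positive answer. Without inequality constraints, the problem is solved in parallel time logarithmic in $N$ [2]. With them, the work within each iteration can still be parallelized along the horizon [3], [4]. Linear programs of small treewidth are solvable with nearly linear total work [5].

The obstacle is the number of iterations. The bounds for dual gradient methods depend on the conditioning and on the multipliers [6]. The data-independent bounds for interior point methods grow as $\sqrt N$ [7], [8].

Known lower bounds do not settle the matter. Arguments based on the speed at which information travels along the chain fail when global communication is allowed. The bounds for parallel and distributed convex optimization in [9]–[11] use functions whose dimension exceeds the number of rounds, whereas our stages are much smaller. The classical reduction of circuit evaluation to linear programming [12], [13] can double the error at each gate. It then needs $p$ proportional to the depth of the circuit, which is compatible with a time $O(b_z\cdot p)$.

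In this paper we give two negative answers.

- Theorem 1 reduces any computation with $T$ steps and polylogarithmic memory to an explicit non-negative least squares (NNLS) problem of polynomial size, bandwidth $T^{o(1)}$ and precision $O(\log T)$. The desired parallel time, at polynomial size, is therefore impossible unless all such computations can be parallelized.
- Theorem 2 is unconditional. When each stage constraint is a polytope known to one processor and communication is polynomially bounded, more than $N^{1/3-\delta}$ rounds are needed. This holds at polylogarithmic stage dimension and tolerance $N^{-1-\delta}$.

The closest earlier idea is due to Kalai, Raz and Rothblum [14], who use random symbols of an error-correcting code to stop errors from doubling in a convex relaxation. Kalai, Raz and Regev [15] apply it to the hardness of linear programming. Those programs have quasi-polynomial size and are not designed to be banded. We use the same principle, together with tree hashing [16] and the disjunctive device of copying a system once for each case [17].

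Our contribution is a recursion in which the error gain is *the same at every level*. It permits very short hash values, and so keeps the program both narrow and of polynomial size. To our knowledge, no polynomial lower bound in the horizon was known for stages this small at logarithmic precision.

Section II develops the construction and the result for NNLS. Section III proves the lower bound for MPC. Section IV discusses which solvers are covered, and Section V concludes.

*Notation:* $\mathbb R_{0+}$ is the set of nonnegative reals, $\mathbb F_q$ is the field of integers modulo a prime $q$, and $\log$ has base two. A *word* is a string of bits, and $a_k$ is bit $k$ of the word $a$. A *system* is a finite set of linear equations. An *assignment* gives nonnegative values to its variables and need not satisfy the equations. Its *residual* $r$ is the sum of the absolute violations of the scalar equations.

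## II. Sequential Computation by Non-negative Least Squares

We consider the NNLS problem

$$J^*=\min_{z\in\mathbb R_{0+}^{n_z}}\ \tfrac12\|A_{\rm ls}z-b_{\rm ls}\|^2, \tag{1}$$

whose Hessian $H=A_{\rm ls}'A_{\rm ls}$ has bandwidth $b_z$. The construction has integer parameters $s\ge2$, $c\ge1$, $L\ge2$. We set

$$S=s^c,\qquad \alpha=6S,\qquad R=q^{c+1},\qquad 12S^3L\le q\le24S^3L, \tag{2}$$

where $q$ is a prime, which exists by Bertrand's postulate. Note that $cs\le S$.

### A. Signals and elementary steps

A *signal* with $S$ positions is a nonnegative vector $w$ with entries $w_{k,\beta}$, for $k=1,\dots,S$ and $\beta\in\{0,1\}$. A word $a$ is represented by the signal $\chi(a)$, whose entry $(k,\beta)$ is $1$ if $a_k=\beta$ and $0$ otherwise. Define

$$m_k(w)=w_{k,0}+w_{k,1},\qquad m(w)=\frac1S\sum_k m_k(w),\qquad e_a(w)=\sum_k w_{k,1-a_k}.$$

We call $m(w)$ the *mass* and $e_a(w)$ the *error* with respect to $a$. Both are linear, and $0\le e_a(w)\le S\,m(w)$. We use $\chi$, $m_k$ and $e_a$ for shorter words as well.

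*Definition 1:* A system with input signal $w$ and output signal $\bar w$ *computes* $f:\{0,1\}^S\to\{0,1\}^S$ *with constant* $K$ if the following hold.

1) For every word $a$ and $\theta\ge0$, some assignment has zero residual, $w=\theta\chi(a)$, $\bar w=\theta\chi(f(a))$, and all variables in $[0,\theta]$.

2) For every assignment and every word $a$,

$$|m(\bar w)-m(w)|\le r,\qquad e_{f(a)}(\bar w)\le\alpha\,e_a(w)+Kr. \tag{3}$$

Suppose that $f$ reads and rewrites only the positions in a set $I$, possibly all of them. The *leaf* for $f$ has one variable $y_\gamma$ for each $\gamma\in\{0,1\}^I$, and the equations

$$w|_I=\sum_\gamma y_\gamma\chi(\gamma),\qquad \bar w|_I=\sum_\gamma y_\gamma\chi(f(\gamma)),\qquad \bar w=w\ \text{ outside } I. \tag{4}$$

*Lemma 1:* The leaf computes $f$ with constant $\alpha^2$.

*Proof:* For the first condition, take $y_\gamma=\theta$ at $\gamma=a|_I$ and zero elsewhere. The two sums in (4) have the same total of entries, which gives the mass bound.

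Let $r_1,r_2,r_3$ be the residuals of the three groups of equations. Every $\gamma\ne a|_I$ differs from $a$ in some position, so $\sum_{\gamma\ne a|_I}y_\gamma\le e_a(w|_I)+r_1$. Hence
$$e_{f(a)}(\bar w|_I)\le S\big(e_a(w|_I)+r_1\big)+r_2.$$
Outside $I$ the error grows by at most $r_3$. ∎

Chaining $T$ leaves gives only the gain bound $\alpha^T$. The difficulty is that wrong mass mixed with correct mass can corrupt some of the latter. We therefore separate the two by hashing.

### B. Separating signals by hashing

For $j\in\mathbb F_q$ and $\tau\in\mathbb F_q^s$, let $g_j(\tau)=\sum_{i=1}^s\tau_ij^{i-1}$. Two distinct tuples have the same image for fewer than $s$ values of $j$.

Define the hash $\varphi_\sigma(a)\in\mathbb F_q$ of a word of length $s^h$, with seed $\sigma\in\mathbb F_q^h$, by recursion on $h$. For $h=0$ it is the bit itself. For a word with $s$ equal blocks $a^1,\dots,a^s$,

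$$\varphi_{(\sigma,j)}(a)=g_j\big(\varphi_\sigma(a^1),\dots,\varphi_\sigma(a^s)\big).$$

A *splitter of height $h$* has an input $w$ with $s^h$ positions, and one output signal $o_{\sigma,v}$ for each $\sigma\in\mathbb F_q^h$ and $v\in\mathbb F_q$. At height $0$ its equations are

$$o_0=(w_{1,0},0),\qquad o_1=(0,w_{1,1}),\qquad o_v=0\ \text{ for all other } v.$$

At height $h\ge1$, each block $w^i$ is the input of a splitter of height $h-1$, with outputs $o^i_{\sigma,v}$. We add signals $\omega_{\sigma,\tau}$ with $s^h$ positions, for $\sigma\in\mathbb F_q^{h-1}$ and $\tau\in\mathbb F_q^s$. Writing $\omega^i_{\sigma,\tau}$ for block $i$, we impose

$$\sum_{\tau:\,\tau_i=v}\omega^i_{\sigma,\tau}=o^i_{\sigma,v}, \tag{5a}$$

$$m_k(\omega_{\sigma,\tau})=m_{k'}(\omega_{\sigma,\tau})\quad\text{for all }k<k', \tag{5b}$$

$$o_{(\sigma,j),v}=\frac1q\sum_{\tau:\,g_j(\tau)=v}\omega_{\sigma,\tau}. \tag{5c}$$

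An output $o_{\sigma,v}$ is *good* for $a$ if $v=\varphi_\sigma(a)$, and *bad* otherwise. The equations do not depend on $a$.

*Lemma 2:* For the input $\theta\chi(a)$, some assignment has zero residual, all variables in $[0,\theta]$, good outputs equal to $\theta q^{-h}\chi(a)$, and bad outputs equal to zero. Moreover, for every assignment, word $a$ and position $k$,

$$\Big\|\sum_{\text{all}}o-w\Big\|_1\le r, \tag{6a}$$

$$\sum_{\text{bad}}m_k(o)\le e_a(w)+r, \tag{6b}$$

$$\sum_{\text{good}}e_a(o)\le\frac{hs}{q}\,e_a(w)+\Big(1+\frac{hs}q\Big)r. \tag{6c}$$

*Proof:* All claims are immediate at height $0$, and we proceed by induction. Put $\tau(\sigma)=(\varphi_\sigma(a^i))_{i=1}^s$. For the exact assignment, set $\omega_{\sigma,\tau(\sigma)}=\theta q^{1-h}\chi(a)$ and all other $\omega_{\sigma,\tau}$ to zero.

For a general assignment write $r=r_{\rm a}+r_{\rm b}+r_{\rm c}+\sum_ir_i$. These terms are the residuals of (5a), (5b), (5c) and of the smaller splitters. Summing (5a) and using (6a) inductively gives

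$$\Big\|\sum_{\sigma,\tau}\omega_{\sigma,\tau}-w\Big\|_1\le r_{\rm a}+\sum_ir_i. \tag{7}$$

The right sides of (5c) sum to $\sum_{\sigma,\tau}\omega_{\sigma,\tau}$, which proves (6a).

Only tuples $\tau\ne\tau(\sigma)$ contribute to bad outputs in (5c), so

$$\sum_{\text{bad}}m_k(o)\le r_{\rm c}+\sum_\sigma\sum_{\tau\ne\tau(\sigma)}m_k(\omega_{\sigma,\tau}).$$

Fix a position $k_i$ in each block $i$. In each term choose $i$ with $\tau_i\ne\tau_i(\sigma)$, and replace $m_k$ by $m_{k_i}$ using (5b). By (5a) and nonnegativity, the right side is at most

$$r_{\rm c}+r_{\rm b}+r_{\rm a}+\sum_i\sum_\sigma\sum_{v\ne\tau_i(\sigma)}m_{k_i}(o^i_{\sigma,v}).$$

By induction, the sum for block $i$ is at most $e_{a^i}(w^i)+r_i$. This proves (6b).

A tuple $\tau\ne\tau(\sigma)$ contributes to a good output for fewer than $s$ values of $j$. Hence

$$\sum_{\text{good}}e_a(o)\le r_{\rm c}+\sum_\sigma e_a(\omega_{\sigma,\tau(\sigma)})+\frac sq\sum_{\sigma,\tau}e_a(\omega_{\sigma,\tau}).$$

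By (5a), nonnegativity and induction, the middle term is at most

$$r_{\rm a}+\frac{(h-1)s}q\,e_a(w)+\Big(1+\frac{(h-1)s}q\Big)\sum_ir_i.$$

By (7), the last term is at most $(s/q)(e_a(w)+r)$. Adding these bounds gives (6c). ∎

### C. Composition without growth of the gain

A *router* has one or $R$ inputs, and $R$ outputs. Each input enters its own splitter of height $c$. Output $(\sigma,v)$ of the router is set equal to the sum of the outputs $(\sigma,v)$ of these splitters. It is essential that the inputs are split before they are added.

An *adder* has $R$ inputs and one output, set equal to their sum. Leaves, routers and adders are called *nodes*. They are assembled by Algorithm 1.

**Algorithm 1** Network of level $\ell$ for the maps $f_1,\dots,f_{L^\ell}$

1: **if** $\ell=0$ **then return** the leaf for $f_1$
2: divide the maps into $L$ consecutive groups of $L^{\ell-1}$ maps
3: let the input be the only current signal
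4: **for** $i=1:L$ **do**
5: &emsp; feed the current signals to a new router
6: &emsp; feed each router output to its own copy of the level $\ell-1$ network for group $i$
7: &emsp; let the outputs of these $R$ copies be the current signals
8: **end for**
9: feed the current signals to an adder, whose output is the network output

*Lemma 3:* The network of level $\ell$ computes $f_{L^\ell}\circ\dots\circ f_1$ with constant $\alpha^{\ell+2}$.

*Proof:* Lemma 1 is the case $\ell=0$. Assume the claim at level $\ell-1$, with $K=\alpha^{\ell+1}$.

Exact assignments of the routers and copies fit together, since all current signals are multiples of one $\chi(a)$, with coefficients summing to $\theta$. Each router, copy and adder changes the total mass by at most its residual, which gives the mass bound. It remains to bound the error.

For a word $a$ and a family of $R$ outputs, define

$$\Psi_a=\sum_{\text{bad}}m(o)+2\alpha\sum_{\text{good}}e_a(o).$$

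Consider one splitter of height $c$, with input $w$ and residual $\rho$. By (6a) and (6b), its bad mass is at most $\min\{e_a(w),m(w)\}+\rho$. By (2), we have $2\alpha cs/q\le1/(SL)$ and $cs/q\le1$. So (6c) and $e_a\le Sm$ give

$$\Psi_a\le\min\Big\{2e_a(w),\ \Big(1+\frac1L\Big)m(w)\Big\}+5\alpha\rho. \tag{8}$$

The functional $\Psi_a$ is linear, with coefficients at most $2\alpha$. For a router it is therefore at most the sum of these minima over the inputs, plus $5\alpha$ times the router's residual.

Fix $a^{(0)}=a$, and let $a^{(i)}$ be the word obtained after the first $i$ groups of maps. Let $\Psi_i$ be the value of $\Psi_{a^{(i-1)}}$ at the outputs of router $i$. Call a copy in group $i$ good or bad according to whether its input is good or bad for $a^{(i-1)}$. Let $\rho_i$ be the residual of router $i$, and $r_i$ the total residual of the copies in group $i$. With $w$ the network input, (8) gives

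$$\Psi_1\le2e_a(w)+5\alpha\rho_1.$$

At router $i+1$, use the first term of the minimum in (8) for signals coming from good copies, and the second for those from bad copies. Then apply the error bound of (3) to the good copies and the mass bound to the bad copies. This yields

$$\Psi_{i+1}\le\Big(1+\frac1L\Big)\Psi_i+2Kr_i+5\alpha\rho_{i+1}. \tag{9}$$

At the adder, with residual $\rho$, use the error bound for good copies, and $e_{a^{(L)}}\le Sm$ with the mass bound for bad ones:

$$e_{a^{(L)}}(\bar w)\le S(\Psi_L+Kr_L+\rho).$$

Since $(1+1/L)^{L-1}<3$ and $5\alpha\le2K$, we conclude that

$$e_{a^{(L)}}(\bar w)\le3S\big(2e_a(w)+2Kr\big)=\alpha\,e_a(w)+\alpha Kr.\qquad∎$$

*Remark 1:* Inside a bad copy, wrong mass may change arbitrarily, but there is no correct mass for it to corrupt. Only a small fraction of it enters good copies at the next router. Thus $L$ steps of gain $\alpha$ again have gain $\alpha$, instead of $\alpha^L$.

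### D. Banded form

*Lemma 4:* Let $\ell\ge1$ and $D=2S\ell R$. There are systems $\Sigma_1,\dots,\Sigma_{N_0}$, with $L^\ell\le N_0\le(2LR)^\ell$, such that:

1) $\Sigma_t$ involves only two vectors $\zeta_{t-1},\zeta_t\in\mathbb R_{0+}^D$ and the internal variables of one node.

2) $\Sigma_t$ depends on at most one map $f_i$. Each entry of $\zeta_{t-1}$ occurs in at most one of its equations, with coefficient $\pm1$.

3) Their union computes $f_{L^\ell}\circ\dots\circ f_1$ with constant $\alpha^{\ell+2}$. Its input is a part of $\zeta_0$ and its output is a part of $\zeta_{N_0}$.

*Proof:* The number of nodes satisfies $\nu_0=1$ and $\nu_\ell=LR\nu_{\ell-1}+L+1$. Take $N_0=\nu_\ell$.

List the nodes in the order of Algorithm 1, completing each copy before starting the next. Between two nodes, call a signal live if it has been produced and not yet consumed. Each level of the recursion accounts for at most $R$ live signals, one for each copy in its current group. The signals live after node $t$ therefore fit in a vector $\zeta_t$ of dimension $D$.

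Let $\Sigma_t$ contain the equations of node $t$, with inputs read from $\zeta_{t-1}$ and outputs written to $\zeta_t$. Add equations that copy the other live signals. The first two properties follow by inspection, and exact assignments extend by copying.

Given any assignment, give each network signal the value that it had when produced. The residual of the node consuming it increases by at most the residual of the equations that copied it. So the network residual is at most that of $\Sigma_1,\dots,\Sigma_{N_0}$, and Lemma 3 applies. ∎

A *program* of length $T$ is a sequence of $T$ gates acting on a word, each of which reads and rewrites three bits.

*Theorem 1:* Fix an integer $c\ge2$ and a real number $0<k<c$. To each program of length $T$ on at most $(\log T)^k$ bits, and each initial word $a$, one can associate a problem (1) with the following properties.

1) $T\le n_z\le T^{c+2+o(1)}$, $b_z=T^{o(1)}$, and $H-I$ is positive semidefinite. The entries of $A_{\rm ls}$ and $b_{\rm ls}$ are integers with $O(\log T)$ bits.

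2) $J^*\le n_z/2$ if the first bit of the result is $0$, and $J^*\ge2n_z$ if it is $1$.

3) $A_{\rm ls}$ does not depend on $a$. The data are computed from the program and $a$ by Boolean circuits of polynomial size and polylogarithmic depth.

*Proof:* Pad the word to length $S=s^c$, with $s=O((\log T)^{k/c})$. Take $L=2^{\lceil(\log\log T)^2\rceil}$ and $\ell=\lceil\log T/\log L\rceil$, and pad the program with identities to length $L^\ell\le LT$. Then

$$q=L^{1+o(1)},\qquad N_0\le T^{c+2+o(1)},\qquad K:=\alpha^{\ell+2}=T^{o(1)}.$$

A leaf has eight internal variables and $2S+6$ equations. By (5), every other node has $q^{O(c+s)}$ variables and equations. This number is $T^{o(1)}$ because $k<c$, and so is $D$.

To the systems of Lemma 4 add the equations $w=\chi(a)$ and $\bar w_{1,0}=1$. Write the result as $Ez=d$, with $n_e$ equations and $n_z$ variables. Put $\Lambda=qK(n_z+n_e)$, and take the objective

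$$\tfrac12\Lambda^2\|Ez-d\|^2+\tfrac12\|z\|^2.$$

Its data are integers, since the only denominator in $E$ is $q$. Order the variables by $t$. Each equation then involves two consecutive groups of $T^{o(1)}$ variables, which proves the first claim.

If the resulting bit is $0$, then $Ez=d$ has a solution in $[0,1]^{n_z}$, and $J^*\le n_z/2$. If it is $1$, then $\bar w_{1,0}$ is part of the output error. For every $z\ge0$, (3) and the added equations give $1\le K\|Ez-d\|_1$. Hence

$$J^*\ge\frac{\Lambda^2}{2K^2n_e}\ge2n_z.$$

Finally, for a fixed $T$, each data entry depends on at most one gate description, of $O(\log S)$ bits, or on one bit of $a$. This gives the last claim. ∎

*Corollary 1:* Suppose that, for some $\vartheta\ge0$, Boolean circuits of polynomial size and depth

$$n_z^{\vartheta+o(1)}(b_z\,p)^{O(1)} \tag{10}$$

return a value in $[J^*,2J^*]$ for every problem (1) with $p$-bit integer data and $H-I$ positive semidefinite. Then, for every integer $c\ge2$ and $k<c$, programs of length $T$ on $(\log T)^k$ bits can be evaluated by circuits of polynomial size and depth $T^{(c+2)\vartheta+o(1)}$.

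In particular, if $\vartheta=0$, every language decidable simultaneously in polynomial time and polylogarithmic space has polynomial-size circuits of subpolynomial depth.

*Proof:* Apply the solver to the problem of Theorem 1 and compare its answer with $n_z$. The other bits of the result are obtained in parallel by relabeling.

A machine with the stated resources is simulated by a program of polynomial length on polylogarithmically many bits. For each machine step, the program scans all input positions and loads the bit whose index equals the head position. Each gate then depends on at most one input bit. ∎

*Remark 2:* The consequence in Corollary 1 is not known to be false. It would, however, parallelize the iteration of every efficiently computable function on polylogarithmically many bits. This is contrary to the subexponential form of the sequentiality assumption for iterated functions in [18]. Quantitatively, if programs on $(\log T)^{3/2}$ bits need depth $T^{1-o(1)}$ at polynomial size, then (10) requires $\vartheta\ge1/4$.

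## III. Constrained Linear MPC

We now obtain an unconditional bound by counting rounds of communication. Consider the MPC problem with $x_t,u_t\in\mathbb R^n$,

$$\min\ \sum_{t=0}^{N-1}\|u_t\|^2 \tag{11a}$$

$$\text{s.t.}\quad x_{t+1}=u_t,\qquad x_0=x, \tag{11b}$$

$$(x_t,u_t)\in P_t,\qquad t=0,\dots,N-1, \tag{11c}$$

where each $P_t\subseteq[0,1]^{2n}$ is a polytope. The plant is a unit delay, and the cost Hessian has condition number one.

*Definition 2:* An input sequence is *$\varepsilon$-feasible* if, along (11b), every pair $(x_t,u_t)$ is within distance $\varepsilon$ of $P_t$ in the infinity norm.

*Definition 3:* A *stage-parallel solver* has $N$ processors, and processor $t$ knows $P_t$. The processors have unlimited computing power and memory, and share random bits. In one *round*, they simultaneously broadcast messages of prescribed lengths to all others.

In the *offline* phase they may use any number of rounds. Then $x$ is announced to all, and the *online* rounds begin. The output is a function of $x$, the random bits and the messages.

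A coordinator with unlimited computing power adds nothing to this model, since every processor can simulate it.

### A. Pointer chasing

We need a multiparty version of the standard pointer chasing bound [19], [20]. We include the proof in order to cover the offline phase.

*Lemma 5:* Let $f_1,\dots,f_T$ be independent uniformly random maps of $\{0,1\}^S$ to itself, with $f_i$ known to player $i$. Let $a^{(0)}$ be an independent uniform word, announced after the offline phase, and put $a^{(i)}=f_i(a^{(i-1)})$. A protocol with at most $T-1$ online rounds and $C$ broadcast bits in total finds the first bit of $a^{(T)}$ with probability at most

$$\tfrac12+T\sqrt{C/2^S}.$$

*Proof:* By averaging, assume that the protocol is deterministic. Put $\eta=\sqrt{C/2^S}$.

Suppose that a random variable $Y$ has mutual information at most $C$ with $f_i$. Let $\Delta(Y,a)$ be the total variation distance between the law of $f_i(a)$ given $Y$ and the uniform law. The values of $f_i$ are independent, so $\sum_aI(f_i(a);Y)\le C$. Pinsker's and Jensen's inequalities give

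$$2^{-S}\sum_a\mathbb E\,\Delta(Y,a)\le\eta. \tag{12}$$

Let $Z_j$ consist of $a^{(0)}$, the maps $f_1,\dots,f_j$, and all messages through online round $j$. Fixing $Z_j$ imposes a separate condition on each remaining map. Hence $f_{j+1},\dots,f_T$ are independent given $Z_j$.

Let $\delta_j$ be the expected total variation distance between the law of $a^{(j+1)}$ given $Z_j$ and the uniform law. Applying (12) to $f_1$ and the offline messages gives $\delta_0\le\eta$.

For $j\le T-2$, let $Y$ consist of $Z_j$ and the message of player $j+2$ in online round $j+1$. Apart from at most $C$ message bits, $Y$ consists of variables jointly independent of $f_{j+2}$. Thus (12) applies to $f_{j+2}$.

By conditional independence, $f_{j+2}$ has the same law given $Z_{j+1}$ as given $Y$. Likewise, $a^{(j+1)}$ has the same law given $Y$ as given $Z_j$. Since $Z_{j+1}$ determines $a^{(j+1)}$ and $0\le\Delta\le1$,

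$$\delta_{j+1}=\mathbb E\,\Delta(Y,a^{(j+1)})\le\delta_j+\eta.$$

So $\delta_{T-1}\le T\eta$. The output is determined by $Z_{T-1}$, and the claim follows. ∎

### B. The lower bound

*Theorem 2:* Fix $\delta\in(0,1/3)$. For every sufficiently large $N$ there is a finite family of feasible problems (11), of dimension $n\le(\log N)^{O(1/\delta)}$, with the following property.

Let $\varepsilon=N^{-1-\delta}$, and consider a stage-parallel solver that broadcasts at most $N^{(\log N)/2}$ bits in the two phases together. Suppose that on each problem of the family, with probability at least $2/3$, it returns a vector within $1/4$, in the infinity norm, of the first input of some $\varepsilon$-feasible sequence. Then it uses more than $N^{1/3-\delta}$ online rounds.

*Proof:* Take

$$c=1,\qquad s=S=\lceil(\log N)^2\rceil,\qquad k=\lceil1/\delta\rceil,\qquad L=S^k.$$

For large $N$, (2) gives $2LR\le1152S^6L^3\le S^{3k+7}$. Let $\ell$ be the largest integer with $S^{(3k+7)\ell}\le N-1$. Put $T=L^\ell$, $K=\alpha^{\ell+2}$ and $n=D+1$, with $D$ from Lemma 4. Then $N_0\le N-1$ and, for large $N$,

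$$T\ge\frac{(N-1)^{k/(3k+7)}}{S^k}>N^{1/3-\delta},\qquad K\le S^4N^{2/(3k+7)},\qquad n\le S^{2k+9}. \tag{13}$$

Since $2/(3k+7)<\delta$, we also have $\varepsilon NKn\to0$.

The family is indexed by maps $f_1,\dots,f_T$ and a word $a$. Let $\beta$ be the first bit of $f_T\circ\dots\circ f_1(a)$. Apply Lemma 4, with leaves acting on all $S$ positions. Write a state or input as $(\zeta,y)\in\mathbb R^D\times\mathbb R$, and define the polytopes inside the unit cube as follows.

- For $t<N_0$, the $\zeta$-parts of $x_t$ and $u_t$ satisfy $\Sigma_{t+1}$ for some nonnegative internal variables. For $1\le t<N_0$, their $y$-parts are also equal.
- For $t=N_0$, the output signal stored in $x_t$ satisfies $(\bar w_{1,0},\bar w_{1,1})=(1-y,y)$, where $y$ is the last entry of $x_t$.
- For $t>N_0$, there are no further constraints.

The initial state holds $\chi(a)$ as its input signal and is zero elsewhere. By the first condition of Definition 1, the problem has a feasible sequence in which every input has $y=\beta$.

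Now take any $\varepsilon$-feasible sequence. Choose $(\hat x_t,\hat u_t)\in P_t$ within $\varepsilon$ of $(x_t,u_t)$, so that $\|\hat u_{t-1}-\hat x_t\|_\infty\le2\varepsilon$. Let $\zeta_0$ be the $\zeta$-part of $x_0$, and let $\zeta_t$ be that of $\hat u_{t-1}$ for $t\ge1$. Use the internal variables that witness $(\hat x_t,\hat u_t)\in P_t$.

By the second property of Lemma 4, this assignment has residual at most $2\varepsilon DN$. Its input error is zero, so (3) gives

$$\bar w_{1,1-\beta}\le2\varepsilon KDN.$$

The last entry of $\hat x_{N_0}$ is therefore within $2\varepsilon KDN+2\varepsilon$ of $\beta$. By the equalities on the $y$-parts, it is also within $2\varepsilon N$ of the last entry of $u_0$. Hence the last entry of $u_0$ differs from $\beta$ by at most $4\varepsilon NKn$, which is less than $1/4$ for large $N$. Rounding the last entry of a correct output thus gives $\beta$.

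Each $P_t$ depends on at most one map. Player $i$ of Lemma 5 can therefore simulate all processors whose polytopes depend on $f_i$, and player $1$ can also simulate those that depend on none. On a uniformly random member of the family, a solver with fewer than $T$ online rounds succeeds with probability at most

$$\tfrac12+T\,N^{-(\log N)/4}<\tfrac23.$$

So at least $T$ rounds are needed, and (13) completes the proof. ∎

*Remark 3:* The optimal sequence is feasible, so Theorem 2 applies in particular to computing the optimal MPC command within $1/4$. The difficulty also persists under strict feasibility. Enlarge each $P_t$ by $[-\varepsilon/2,\varepsilon/2]^{2n}$ and use the tolerance $\varepsilon/2$. The feasible sequence above is then interior to every stage constraint, and the same proof applies.

## IV. Consequences for Solver Design

### A. Solvers covered

With numbers of polynomial bit length, each of the following takes a constant number of rounds:

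- an operator splitting step in which every stage projects onto $P_t$;
- a dual gradient step in which the multipliers remain at their stages;
- a decomposition step in which every stage supplies polynomially many cuts or vertices, followed by an exact solution of the master problem;
- a barrier Newton step in which every stage supplies a gradient and a Hessian.

Theorem 2 bounds the iterations of all these methods and of their combinations. Global preconditioners, Riccati recursions and coarse corrections built from the broadcast data are free. Offline precomputation, which is central to the controller in [1], does not remove the bound as long as it respects the communication budget.

The products with the entrywise positive and negative parts of the Hessian in PQP need not fit this budget when the polytopes have very many facets. For solvers that read an explicit banded Hessian, the relevant statement is Corollary 1.

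### B. Scope of the bounds

Some limit on communication is necessary. With $(1/\varepsilon)^{O(n)}$ bits, each processor could broadcast a grid approximation of its polytope in one round. Inequalities are also essential: with affine stage constraints and quadratic costs, $O(n^2)$ numbers describe a stage completely.

The results are asymptotic and worst-case. They use time-varying constraints and a slowly growing dimension, and Theorem 2 uses an inverse polynomial tolerance. They make no claim for a fixed plant or a fixed tolerance.

From a suitably centered point, path following with a universal barrier for each stage takes $O(\sqrt{Nn})$ Newton steps per bit [7]. Theorem 2 shows that a polynomial dependence on $N$ is unavoidable in the stage-parallel model. It does not close the gap between the exponents $1/3$ and $1/2$.

## V. Conclusions

We have shown that a long sequential computation can be embedded in a narrow convex program using logarithmic precision. For linear MPC with general time-varying polytopic constraints and polylogarithmic stage dimension, this gives an unconditional lower bound of $N^{1/3-\delta}$ rounds for stage-parallel solvers with polynomial communication, at tolerance $N^{-1-\delta}$. For explicit banded NNLS, it excludes polynomial-size solvers with parallel time polynomial in bandwidth, precision and $\log n_z$, unless all polynomial-time computations with polylogarithmic memory can be parallelized to subpolynomial depth. The exact exponent of the round complexity, and the smallest stage dimension at which a polynomial bound holds, remain open.
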